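# IDENTIFICATION OF MONOTONE ADDITIVE EQUATIONS ON A RECTANGLE UNDER UNKNOWN REGULAR MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

Smallest additive principal components search data for equations $\phi_0(Z_0)=\phi_1(Z_1)+\cdots+\phi_p(Z_p)$. We ask whether such an equation can be recovered when each variable is measured only once, with conditionally independent errors whose distributions are unknown and depend on the true values. No instruments, replicates or validation data are available.

Suppose that $p\ge2$, the transforms are smooth with nonvanishing derivatives, $(Z_1,\dots,Z_p)$ has a smooth positive density on a compact rectangle, and the errors are "regular," a nonparametric form of ordinary smoothness. We prove that the observations determine the law of the transformed variables and all error distributions, up to an affine change of scale, among all bounded additive models with boundedly complete errors. There are no exceptional densities. If the measurements are unbiased, the transforms are determined too. A second theorem assumes regular predictor errors in both competing models and allows any boundedly complete response distribution. It covers monotone additive regression with an unknown link.

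For categorical variables with equally spaced scores, a positive table of predictors and linearly independent error distributions, we find all exceptions: they are the tables of the extended Rasch model. Outside this family, square misclassification matrices can be recovered from a positive observed table by a matrix-valued additive principal component analysis.

*AMS subject classifications.* Primary 62H25; secondary 62G08, 62H17.

*Key words and phrases.* Additive models, errors in variables, nonclassical measurement error, identifiability, misclassification, Rasch model.

## 1. Introduction

A *linear* equation among variables observed with error is estimated by the smallest linear principal component, provided the errors are additive and their covariance is known up to a factor. For an *additive* equation,

$$\phi_0(Z_0)=\phi_1(Z_1)+\cdots+\phi_p(Z_p),\tag{1}$$

Donnell, Buja and Stuetzle (1994) proposed the smallest additive principal component (APC), which, unlike regression, singles out no variable as the noisy one. If all variables are noisy, however, the APC describes the measurements $X_i$ rather than the true values $Z_i$. This raises a question that precedes estimation: does the distribution of the measurements determine the equation?

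We consider errors that are *nonclassical*: the law of $X_i$ given $Z_i=z$ is an unknown function of $z$. The problem then includes additive regression with errors in all predictors. For this it suffices to regard the response as a noisy measurement of the additive index.

Errors in variables have a large literature. For classical errors, which are additive and independent of the true values, identification without side information is known in several settings. These include linear equations [Reiersøl (1950)], nonlinear regression on one predictor [Schennach and Hu (2013)] and dependent multivariate signals with light tails [Gassiat, Le Corff and Lehéricy (2022)]. The standard approaches to nonclassical errors call for three conditionally independent variables that all depend on the *same* latent variable [Kruskal (1977), Hu and Schennach (2008), Allman, Matias and Rhodes (2009)]. Closest to our aim are Chen, Hu and Lewbel (2009), who treat a discrete predictor with an independent additive regression error, and Ben-Moshe, D'Haultfœuille and Lewbel (2017), who treat an additive model with the help of a correctly measured covariate.

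We show that additivity itself can take the place of such side information. The results concern monotone transforms of predictors with a smooth positive density on a rectangle, and a nonparametric class of errors defined below. We know of no earlier theorem that identifies an additive equation among arbitrarily dependent continuous predictors when all variables have unknown nonclassical errors and each is measured once.

Our starting point is borrowed from algebra. An additive equation on the support of a finite array is an infinitesimal symmetry of the array, and it survives changes of basis. This idea underlies the tight tensors of Strassen (1991). Brooksbank, Kassabov and Wilson (2024) use it to uncover surfaces in scrambled arrays. Our contributions are to determine these symmetries on a rectangle, and to make the argument work for continuous variables, where the errors need not have bounded inverses.

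Section 2 gives definitions and states the results. Section 3 interprets them and shows by examples what happens when assumptions are dropped. Section 4 contains the proofs, and Section 5 treats estimation for categorical data.

## 2. Motivation and definitions for additive equations with error

### 2.1. *Motivation.*

We assume that the transforms in (1) are one-to-one, and work with the *scores* $S_i=\phi_i(Z_i)$. Suppose for the moment that they take finitely many values, and let $D_i$ be the diagonal matrix of values of $S_i$. Then (1) says that $D_1+\cdots+D_p-D_0$ annihilates the joint probability table, each matrix acting on its own variable.

Invertible misclassification replaces each $D_i$ by a similar matrix. Its eigenvalues are still the scores, and its eigenvectors are the error distributions. Identification therefore follows if there is essentially only one such relation among matrices.

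### 2.2. *Models and channels.*

DEFINITION 2.1. A *model* consists of bounded random variables $S=(S_0,\dots,S_p)$ with $S_0=S_1+\cdots+S_p$, and Markov kernels $K_0,\dots,K_p$, called *channels*, into standard Borel spaces. Given $S$, the observations $X_i$ are independent with laws $K_i(S_i,\cdot)$.

Two models are *equivalent* if, for some $c\ne0$ and constants $c_i$, the vector $\tilde S$ has the law of $(cS_i+c_i)_i$ and $\tilde K_i(cS_i+c_i,\cdot)=K_i(S_i,\cdot)$ a.s. for all $i$.

With $K_if(s)=\int f(x)K_i(s,dx)$, the observed law is given by

$$\mathbf E\prod_i f_i(X_i)=\mathbf E\prod_i K_if_i(S_i).$$

DEFINITION 2.2. The channel $K_i$ is (boundedly) *complete* if, for bounded $u$, $\mathbf E[u(S_i)\mid X_i]=0$ implies $u(S_i)=0$ a.s. A model is complete if all its channels are.

Let $\mathcal F_i$ be a vector space of bounded measurable functions that separates finite signed measures. The channel is *$\mathcal F_i$-regular* if the support of $S_i$ is a nondegenerate compact interval $J$ and

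$$K_i\mathcal F_i=C^\infty(J).$$

It is *regular* if this holds for some $\mathcal F_i$.

Regularity says that the error law varies smoothly with the true value, and that every smooth function of the true value has a bounded unbiased estimator. It implies completeness. It requires no convolution structure, and $X_i$ need not be real-valued.

ASSUMPTION D. *We have $p\ge2$, and $(S_1,\dots,S_p)$ has a density $h$ on a compact rectangle, where it is $C^\infty$ and strictly positive.*

Apart from smoothness, this is the design condition of Stone (1985). The predictors may be dependent or independent.

### 2.3. *Identification properties.*

The proofs of the following theorems are in Section 4.

THEOREM 2.3. *Suppose a model satisfies Assumption D and all its channels are regular. Then every complete model with the same observed law is equivalent to it.*

The competing model need not have a density, a rectangular support or regular channels. In the next theorem we restrict the competitor, and in return drop regularity of the response $X_0$.

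THEOREM 2.4. *Suppose two complete models have the same observed law, and one of them satisfies Assumption D. If for $i=1,\dots,p$ both $K_i$ and $\tilde K_i$ are $\mathcal F_i$-regular, with the same $\mathcal F_i$, then the models are equivalent.*

For categorical data, write $|t|=t_1+\cdots+t_p$. We say that a positive table $h$ has *Rasch form* if

$$h(t)=v_0(|t|)\,v_1(t_1)\cdots v_p(t_p)\tag{2}$$

for positive functions $v_i$, as in the extended Rasch model of Tjur (1982).

THEOREM 2.5. *Let $p\ge2$, and let $(S_1,\dots,S_p)$ have a positive probability table $h$ on $\prod_i\{0,\dots,m_i\}$, where $m_i\ge1$. For each $i=0,\dots,p$, suppose that the measures $K_i(s,\cdot)$ are linearly independent.*

1. *If $h$ does not have Rasch form, every complete model with the same observed law is equivalent to the given one.*
2. *If $h$ has Rasch form and the measures $K_0(s,\cdot)$ have bounded likelihood ratios with respect to each other, this conclusion fails.*

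Independent predictors are thus exceptional for categorical data, although they are not for continuous data.

## 3. Interpretation and use of the identification theorems

### 3.1. *Recovering the transforms.*

The theorems need no centering of the errors. Centering enters only when we return to the scale of $Z_i$. Suppose the mean, the median or another specified functional of the law of $X_i$ given $Z_i=z$ equals $z$. Applied to $K_i(s,\cdot)$, this functional gives $\phi_i^{-1}(s)$. The transforms are therefore identified almost everywhere, up to the common factor and the additive constants that (1) leaves free.

In regression, $K_0$ comprises the link function and the response distribution. It is complete, for example, if the response is a bounded one-to-one function of $S_0$ plus Gaussian noise, or is Poisson with such a mean. Theorem 2.4 identifies $K_0$ without being told its form.

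### 3.2. *Regular errors.*

Here $\mathcal F$ is the space $C_b^\infty(\mathbb R)$ of smooth functions with all derivatives bounded. Regularity is unaffected by a diffeomorphism of the true value, so we use the scale of $Z$.

A classical error $X=Z+\varepsilon$ is regular if its characteristic function satisfies $|\psi(\xi)|\ge C(1+|\xi|)^{-\gamma}$ with $C>0$. To see this, extend a given smooth function to one of compact support and divide its Fourier transform by $\psi$. This covers the Laplace, gamma and other ordinary smooth errors of Fan (1991). The following nonclassical errors involve unknown functions of two variables.

PROPOSITION 3.1. *Let $Z$ have a continuous positive density on $J$, and let $X$ range over a compact interval containing $J$ in its interior. Suppose that $K(z,dx)$ equals*

$$\{\alpha(x,z)(x-z)^m\mathbf 1_{x>z}+\beta(x,z)\}\,dx\quad\text{or}\quad\alpha(z,z)\delta_z(dx)+\beta(x,z)\,dx,$$

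*where $m\ge0$ is an integer, $\alpha,\beta$ are smooth and $\alpha(z,z)\neq0$. If $K$ is complete, it is $\mathcal F$-regular.*

PROOF. Clearly $K\mathcal F\subset C^\infty(J)$. Extend $\alpha$ and $\beta$ smoothly in $z$. On a neighborhood $O$ of $J$, $K$ is then an elliptic pseudodifferential operator [Hörmander (1985), Section 18.1]. An extension operator followed by a parametrix gives a continuous map $R:C^\infty(J)\to C_c^\infty(O)$ such that $KR$ is the identity plus a compact operator. Hence $K\mathcal F$ contains a closed subspace of finite codimension, and is itself closed.

A distribution supported in $J$ that annihilates $K\mathcal F$ is a smooth function, by elliptic regularity. It vanishes by completeness. The Hahn–Banach theorem gives $K\mathcal F=C^\infty(J)$. □

Thus the error law may have a jump, a kink or an atom at the true value and an arbitrary smooth shape elsewhere. Completeness is automatic if the atom has mass above $1/2$, by comparison of total variations. It is also automatic for one-sided errors ($\beta=0$), by uniqueness for Volterra equations. Section 4.6 allows further classical noise, including Gaussian noise.

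### 3.3. *Four examples without identification.*

1. *Two variables.* Let $S_0=S_1$ be uniform on $[0,1]$. Suppose one measurement is exact, while the other is replaced with probability $1/2$ by an independent uniform variable. Both channels are regular. The observed law is symmetric, so it does not reveal which measurement is exact.

2. *A parabolic transform.* Let $Z_1,Z_2$ be independent and uniform on $[-1,1]$, let $Z_0=Z_1^2+Z_2$, and observe all three exactly. Take an independent sign $\xi$ with mean $\kappa\in(0,1)$ and put $\tilde Z_1=\kappa\xi Z_1$. Then $\xi$ is independent of $(\tilde Z_1,Z_2)$, and $X_1=\xi\tilde Z_1/\kappa$ is a regular unbiased measurement of $\tilde Z_1$. The same data therefore support the different equation $Z_0=\kappa^{-2}\tilde Z_1^2+Z_2$.

3. *A triangle instead of a rectangle.* Let $(G_1,\dots,G_4)$ be Dirichlet$(\frac12,1,\frac12,1)$, and observe $X_1=G_1$, $X_2=G_2$, $X_0=G_1+G_2+G_3$. One model has $(S_1,S_2)=(G_1+G_3,G_2)$, which is uniform on a triangle. Another has $(\tilde S_1,\tilde S_2)=(G_1,G_2+G_3)$. Each channel is exact or multiplies by an independent beta variable, so all are complete, by consideration of moments. In the first model they are regular: $K_1$ multiplies by a Beta$(\frac12,\frac12)$ variable, and a further Beta$(1,\frac12)$ factor gives an operator with inverse $1+2s\,d/ds$.

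4. *A merely complete response.* Let $X_0=\theta$ be uniform on $[0,1]$. Given $\theta$, let $X_1,\dots,X_p$ be independent with densities proportional to $e^{\theta x}$ on $[0,1]$. By sufficiency of the sum, $S_i=X_i$ $(i\ge1)$ defines a model, and it satisfies Assumption D. The choice $\tilde S_i=\theta$ $(i\ge1)$ defines another. Both are complete, by uniqueness of Laplace transforms. Hence the weaker hypotheses of Theorems 2.3 and 2.4 cannot be combined.

## 4. Operator characterization of additive equations

We first express the scores of a competing model as operators in the true model. We then show that on a rectangle these operators must be affine functions of the true scores.

### 4.1. *Comparing two complete models.*

Let $U_i\subset L^\infty(S_i)$ consist of the functions $K_if$ with $f$ bounded and measurable, modulo null sets. By the Hahn–Banach theorem, completeness means that $U_i$ is dense in $L^1(S_i)$. We use the following fact repeatedly.

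(N) *Let $V_j\subset L^\infty(S_j)$ be dense in $L^1(S_j)$ for $j\ne i$. If $u$ is bounded and $\mathbf E[u(S_i)\prod_{j\ne i}v_j(S_j)]=0$ for all $v_j\in V_j$, then $u(S_i)=0$ a.s.*

Indeed, the $v_j$ can be replaced one at a time by arbitrary bounded functions, and $S_i$ is a function of the other scores.

LEMMA 4.1. *For two complete models with the same observed law, $B_i(K_if)=\tilde K_if$ defines a linear bijection $B_i:U_i\to\tilde U_i$. It satisfies $B_i1=1$ and*

$$\mathbf E\prod_{i=0}^p u_i(S_i)=\mathbf E\prod_{i=0}^p B_iu_i(\tilde S_i).\tag{3}$$

PROOF. If $K_if=0$, then $\mathbf E[f(X_i)\prod_{j\ne i}f_j(X_j)]=0$ for all bounded $f_j$. By (N) in the second model, $\tilde K_if=0$. The converse is symmetric. Both sides of (3) equal the same observed moment. □

LEMMA 4.2. *Suppose in addition that, for $i\ge1$, $S_i$ is not constant, $U_i$ contains the polynomials, and*

$$B_i\big((ct+c_i)u\big)=\tilde S_i\,B_iu\tag{4}$$

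*for all polynomials $u(t)$. Then the models are equivalent.*

PROOF. If $c=0$, then $\tilde S_i$ is constant and $\dim\tilde U_i=1$, which contradicts Lemma 4.1. We may therefore rescale the second model so that $c=1$ and $c_i=0$. By induction, $B_i$ fixes every polynomial for $i\ge1$. By (3), the bounded vectors $S$ and $\tilde S$ have the same moments, and hence the same law.

Again by (3), $(K_0f-\tilde K_0f)(S_0)$ is orthogonal to all polynomials in $S_1,\dots,S_p$, so it vanishes. Thus $B_0$ is the identity. Now (3) and (N), with $V_0=U_0$ and polynomials in the other places, give $K_if=\tilde K_if$ a.s. for $i\ge1$. A countable determining class of functions $f$ gives equality of the channels. □

### 4.2. *The competing scores as operators.*

Through Section 4.4 we assume the hypotheses of Theorem 2.3 or of Theorem 2.4. After translation, let $I=I_1\times\cdots\times I_p$ be the open rectangle, with $I_i=(0,\ell_i)$. Put $I_0=(0,\sum_i\ell_i)$. We write $\|\cdot\|_N$ for the $C^N$ norm, and $\mathcal E_i$ for the dual of $C^\infty(\bar I_i)$, that is, the distributions supported in $\bar I_i$. Constants $C,N$ may increase from line to line.

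We need two standard facts. First, smooth functions on a closed rectangle extend to the whole space by a linear operator that is bounded in each $C^N$ norm [Seeley (1964)]. The second is the Schwartz kernel theorem, in a form obtained by expanding a periodic extension in a Fourier series:

(S) *A multilinear form on smooth functions of compact intervals that is bounded by $\gamma\prod_j\|u_j\|_N$ extends uniquely to a continuous functional of smooth functions $F$ on the product. The extension is bounded by $\gamma C\|F\|_{N'}$, where $C,N'$ depend only on $N$ and the intervals.*

LEMMA 4.3. *If $K_i$ is regular, then $B_iC^\infty(\bar I_i)$ is dense in $L^1(\tilde S_i)$, and $\|B_iu\|_{L^\infty}\le C\|u\|_N$ for smooth $u$.*

PROOF. Let a bounded $v$ be orthogonal to $B_iC^\infty(\bar I_i)=\tilde K_i\mathcal F_i$. The signed measure $\mathbf E[v(\tilde S_i)\tilde K_i(\tilde S_i,\cdot)]$ annihilates $\mathcal F_i$, so it is zero. Completeness gives $v=0$.

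The pairs $(f,u)$ with $f$ bounded and measurable, $u$ smooth and $K_if=u$ form a Fréchet space, which projects onto $C^\infty(\bar I_i)$. By the open mapping theorem, each $u$ has a preimage with $\sup|f|\le C\|u\|_N$. The same bound holds for $B_iu=\tilde K_if$. □

For $u=(u_1,\dots,u_p)$, put

$$T(u;g)=\int_I u_1(t_1)\cdots u_p(t_p)\,g(|t|)\,h(t)\,dt.$$

If $g$ and the $u_j$ with $j\ne i$ are smooth, integration over the other variables leaves a smooth function of $t_i\in\bar I_i$. We may then replace $u_i$ by any $\alpha\in\mathcal E_i$. We denote the result by $T_i(\alpha,u_{-i};g)$.

The next lemma is what allows an arbitrary complete competitor in Theorem 2.3. It represents a function of one score as a conditional expectation of a function of the others, a device related to the bridge functions of Miao, Geng and Tchetgen Tchetgen (2018).

LEMMA 4.4. *In the setting of Theorem 2.3, there are injective linear maps $C_i:L^\infty(\tilde S_i)\to\mathcal E_i$, $i\ge1$, such that $C_iB_iu=u$ for $u\in U_i$,*

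$$|\langle C_iv,w\rangle|\le C\|v\|_{L^1}\|w\|_N,\tag{5}$$

*and, for smooth $u_j$ and $g$,*

$$\mathbf E\Big[v(\tilde S_i)\,B_0g(\tilde S_0)\prod_{j\ne0,i}B_ju_j(\tilde S_j)\Big]=T_i(C_iv,u_{-i};g).\tag{6}$$

PROOF. Take $i=1$ and $u\in U_1$. By (3), Lemma 4.3 and (S),

$$|\mathbf E[u(S_1)F(S_2,\dots,S_p,S_0)]|\le C\|B_1u\|_{L^1}\|F\|_N$$

for smooth $F$. Given $w\in C^\infty(\bar I_1)$, let $W$ be the extension to $\mathbb R^p$ of $w(t_1)/(\ell_2\cdots\ell_p\,h(t))$, and choose

$$F(t_2,\dots,t_p,y)=W(y-t_2-\cdots-t_p,\ t_2,\dots,t_p).$$

The expectation is then $\int_{I_1}uw$, and $\|F\|_N\le C\|w\|_N$. Hence $B_1^{-1}$ satisfies (5) on the dense subspace $\tilde U_1$. Let $C_1$ be its continuous extension.

Identity (6) holds on $\tilde U_1$ by (3), and in general by continuity. Injectivity follows from (6), Lemma 4.3 and (N). □

For $i\ge1$ and smooth $u$, define

$$A_iu=C_i(\tilde S_i\,B_iu).$$

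In the setting of Theorem 2.4 we take $C_i=B_i^{-1}$ instead. There $B_i$ maps $C^\infty(\bar I_i)$ bijectively onto the smooth functions on the support of $\tilde S_i$. It is a homeomorphism by Lemma 4.3 and the closed graph theorem, so $A_i$ maps $C^\infty(\bar I_i)$ continuously into itself.

In both settings $|\langle A_iu,w\rangle|\le C\|u\|_N\|w\|_N$. For smooth $g$, the form

$$\Lambda(u;g)=\sum_{i=1}^pT_i(A_iu_i,u_{-i};g)$$

therefore extends by (S) to a functional $\Lambda(F;g)$ of $F\in C^\infty(\bar I)$.

LEMMA 4.5. *In both settings the following hold.*

1. *If $u$ and $A_iu$ are smooth, then $B_iA_iu=\tilde S_iB_iu$.*
2. *If $u,A_iu,\dots,A_i^ku$ are smooth, then $|\langle A_i^ku,w\rangle|\le C(k)\|u\|_N\|w\|_N$, with $N$ independent of $k$.*
3. *If $F\in C^\infty(\bar I)$ and $\mathbf E[F(S_1,\dots,S_p)\mid S_0]=0$, then $\Lambda(F;g)=0$ for all smooth $g$.*

PROOF. The two sides in part 1 have the same image under the injective map $C_i$. It follows that $A_i^ku=C_i(\tilde S_i^kB_iu)$. Part 2 now follows from continuity of $B_i$ and $C_i$, since multiplication by $\tilde S_i^k$ is bounded in the norms involved.

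For part 3, let $g$ be smooth in the first setting, and let $g\in U_0$ in the second. By (6) or (3), and the equation of the competing model,

$$\Lambda(u;g)=\mathbf E\Big[\Big(\sum_{i\ge1}\tilde S_i\Big)B_0g\prod_{j\ge1}B_ju_j\Big]=\mathbf E\Big[(\tilde S_0B_0g)\prod_{j\ge1}B_ju_j\Big].$$

Choose $g_n\in U_0$ with $B_0g_n\to\tilde S_0B_0g$ in $L^1$. By (3) and Lemma 4.3,

$$|\Lambda(u;g)-T(u;g_n)|\le o(1)\prod_j\|u_j\|_N.$$

By (S), $\Lambda(F;g)=\lim_n\mathbf E[Fg_n(S_0)]=0$. This settles the first setting.

In the second setting $\Lambda(F;g)$ is defined for all bounded $g$, and (S) gives $|\Lambda(F;g)|\le C\|F\|_N\,\mathbf E|g(S_0)|$. Since $U_0$ is dense in $L^1(S_0)$, the conclusion extends to smooth $g$. □

### 4.3. *Rigidity of the rectangle.*

PROPOSITION 4.6. *Each $A_i$ acts on $C_c^\infty(I_i)$ as a differential operator of finite order with smooth coefficients. If all these operators have order zero, there are constants $c,c_i$ such that $A_iu=(ct+c_i)u$ for every $u\in C^\infty(\bar I_i)$.*

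PROOF. *Step 1: an equation for the kernels.* By (S), there is a distribution $a_i$ on $\mathbb R^2$ with

$$\langle A_iu,w\rangle=\langle a_i(t,r),\,u(t)w(t+r)\rangle,\qquad\operatorname{supp}a_i\subset\{t\in\bar I_i,\ t+r\in\bar I_i\}.$$

The variable $r$ is the displacement caused by $A_i$. Extend $h$ to a smooth positive function on $\mathbb R^p$. With $e_i$ the unit vectors, define on $I\times\mathbb R$

$$\Gamma(t,r)=\sum_{i=1}^p a_i(t_i,r)\,\frac{h(t+re_i)}{h(t)}.$$

For $F\in C_c^\infty(I)$ we have $\Lambda(F;g)=\langle\Gamma,\,h(t)F(t)g(|t|+r)\rangle$. This holds for products by the definition of $T_i$, and in general by continuity.

Take $F=(\partial_i-\partial_j)G/h$ with $G\in C_c^\infty(I)$. Integration by parts gives $\mathbf E[F\mid S_0]=0$. By Lemma 4.5, $\Gamma$ annihilates $(\partial_i-\partial_j)[G(t)g(|t|+r)]$. The bracketed functions, for $g\in C_c^\infty(\mathbb R)$, span a dense set of test functions, so $(\partial_i-\partial_j)\Gamma=0$. The level sets of $|t|$ in $I$ are connected. Hence

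$$\sum_{i=1}^p a_i(t_i,r)\,\frac{h(t+re_i)}{h(t)}=b(|t|,r)\quad\text{on }I\times\mathbb R\tag{7}$$

for a distribution $b$ on $I_0\times\mathbb R$.

*Step 2: there is no displacement.* Fix $\rho>0$ and restrict all distributions to $r<-\rho$. Call $m$ *good* if every $a_i$ vanishes for $0<t_i<\min(m,\ell_i)$. By the support condition, $\rho$ is good.

Let $m\ge\rho$ be good, and put $M=\sum_j\min(m,\ell_j)$. The left side of (7) vanishes on the corner $\prod_j(0,\min(m,\ell_j))$. Therefore $b(y,r)=0$ for $0<y<M$. Now fix $i$ and a small $\delta>0$, and consider the part of $I$ where

$$t_j<\delta\ \ (j\ne i),\qquad t_i<M-(p-1)\delta.$$

There the right side of (7) vanishes, and so do all terms on the left with $j\ne i$. Since $h>0$, $a_i$ vanishes there too. Letting $\delta\to0$ shows that $M$ is good.

Because $p\ge2$, we have $M\ge m+\min(\rho,\ell_1,\dots,\ell_p)$ as long as $m\le\max_j\ell_j$. After finitely many repetitions, each $a_i$ vanishes on all of $I_i\times(-\infty,-\rho)$. The opposite corner gives the same conclusion for $r>\rho$. Thus, on $I_i\times\mathbb R$, $a_i$ is supported in $\{r=0\}$.

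*Step 3: the coefficients are smooth.* The $a_i$ have finite order, so $r^{n+1}a_i=0$ on $I_i\times\mathbb R$ for some $n$. By (7), $r^{n+1}b=0$ as well. Therefore

$$a_i=\sum_{k=0}^n\alpha_{ik}(t_i)\,\delta^{(k)}(r),\qquad b=\sum_{k=0}^n\beta_k(y)\,\delta^{(k)}(r),$$

with distributions as coefficients. Compare the coefficients of $\delta^{(k)}$ in (7). The difference $\sum_i\alpha_{ik}(t_i)-\beta_k(|t|)$ is a combination, with smooth coefficients, of the $\alpha_{jk'}$ with $k'>k$. The operator $\partial_i(\partial_i-\partial_j)$, $j\ne i$, turns this difference into $\alpha_{ik}''(t_i)$. By descending induction on $k$, all $\alpha_{ik}$ are smooth. Hence $A_iu=\sum_k(\alpha_{ik}u)^{(k)}$ for $u\in C_c^\infty(I_i)$.

*Step 4: order zero.* If all orders are zero, (7) reads $\sum_i\alpha_{i0}(t_i)=\beta_0(|t|)$. Applying $\partial_i-\partial_j$ shows that $\alpha_{i0}(t)=ct+c_i$ with a common slope $c$. With $c_0=\sum_{i\ge1}c_i$, we obtain

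$$\Lambda(F;g)=\mathbf E[F\,(cS_0+c_0)\,g(S_0)]\tag{8}$$

for $F\in C_c^\infty(I)$.

It remains to exclude boundary terms. Let $F=\prod_ju_j(t_j)$, where $u_i\in C^\infty(\bar I_i)$ and $u_j\in C_c^\infty(I_j)$ for $j\ne i$. The integral of $Fh$ over $\{|t|=y\}$ is a function $\omega\in C_c^\infty(I_0)$. Choose $0\le\chi\in C_c^\infty(I)$ such that the corresponding integral $\kappa$ of $\chi h$ is positive on the support of $\omega$. Then $F_0=\chi\cdot(\omega/\kappa)(|t|)$ belongs to $C_c^\infty(I)$, and $\mathbf E[F-F_0\mid S_0]=0$.

By Lemma 4.5, (8) therefore holds for $F$. This means that

$$T_i\big(A_iu_i-(ct+c_i)u_i,\ u_{-i};\ g\big)=0.$$

Let the $u_j$, $j\ne i$, concentrate at interior points. The test function in the $i$th variable converges in $C^\infty(\bar I_i)$ to $t_i\mapsto g(|t|)h(t)$, with the other coordinates fixed. As $g$ varies, this is an arbitrary smooth function. Hence $A_iu_i=(ct+c_i)u_i$. □

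### 4.4. *Proof of Theorems 2.3 and 2.4.*

Suppose some $A_i$ has order $n\ge1$, with leading coefficient $\alpha$. Choose a real $\chi\in C_c^\infty(I_i)$ with $\alpha\chi\not\equiv0$, and put $u_\lambda=\chi e^{\mathrm i\lambda t}$. As $\lambda\to\infty$,

$$\langle A_i^ku_\lambda,\bar u_\lambda\rangle=(\mathrm i\lambda)^{nk}\int\alpha^k\chi^2+O(\lambda^{nk-1}).$$

By part 2 of Lemma 4.5, the left side is $O(\lambda^{2N})$. For even $k>2N$ this is a contradiction.

Hence all orders are zero. Proposition 4.6 and part 1 of Lemma 4.5 give (4), and Lemma 4.2 completes the proof. □

### 4.5. *Categorical variables.*

Now let $h$ be a positive table as in Theorem 2.5. Put $m_0=m_1+\cdots+m_p$, and define $T$ by summation.

LEMMA 4.7. *Suppose $h$ does not have Rasch form. If linear operators $A_i$ on the functions on $\{0,\dots,m_i\}$ satisfy*

$$\sum_{i=1}^pT_i(A_iu_i,u_{-i};g)=T(u;A_0g)\quad\text{for all }u,g,\tag{9}$$

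*then $A_i$ is multiplication by $ct+c_i$, where $c_0=c_1+\cdots+c_p$.*

PROOF. Fix an integer $r$. Put $a_i(k)=(A_i\mathbf 1_k)(k+r)$ and $b(y)=(A_0\mathbf 1_{y+r})(y)$, with terms out of range read as zero. Indicator functions in (9) give

$$\sum_{i=1}^p a_i(t_i)\,h(t+re_i)=b(|t|)\,h(t).\tag{10}$$

Let $r<0$, so that $a_i(0)=0$. Suppose all $a_i$ vanish on arguments up to some $m\ge1$. Then $b$ vanishes up to $M=\sum_{j\ge1}\min(m,m_j)$. Taking $t=ke_i$ shows that the $a_i$ vanish up to $M$. As before, repetition shows that they vanish identically, and so does $b$.

This argument starts with $m=1$ if $r\le-2$. For $r=-1$, the choice $t=ke_i$ gives

$$a_i(k)\,h((k-1)e_i)=b(k)\,h(ke_i),\qquad 1\le k\le m_i,$$

so it also starts if $b(1)=0$. Otherwise rescale so that $b(1)=1$. With $H(t)=h(t)/\prod_jh(t_je_j)$, equation (10) becomes

$$\sum_{i:\,t_i>0}b(t_i)H(t-e_i)=b(|t|)H(t).$$

Every $y\in\{2,\dots,m_0\}$ equals $|t|$ for a point with at least two nonzero coordinates. By induction, $b(y)>0$ for $y\ge1$.

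Put $\beta(k)=b(1)\cdots b(k)$, with $\beta(0)=1$, and $G(t)=H(t)\beta(|t|)/\prod_j\beta(t_j)$. For $t\neq0$ we obtain Pascal's recursion $G(t)=\sum_{i:t_i>0}G(t-e_i)$. Hence $G(t)=G(0)\,|t|!/\prod_jt_j!$, and $h$ has Rasch form, contrary to assumption.

Thus all coefficients with $r<0$ vanish. Reversing the order of the categories disposes of $r>0$. For $r=0$, (10) reads $\sum_ia_i(t_i)=b(|t|)$. Mixed differences in $t_1,t_2$ show that all second differences of $b$ vanish. So $b$ and the $a_i$ are affine with a common slope. □

PROOF OF THEOREM 2.5. For part 1, linear independence gives completeness, so $U_i$ contains all functions on $\{0,\dots,m_i\}$. The space $\tilde U_i$ is finite-dimensional and dense, and therefore equals $L^1(\tilde S_i)$. We may thus define $A_iu=B_i^{-1}(\tilde S_iB_iu)$ for $i=0,\dots,p$. These operators satisfy (9), by (3). Lemmas 4.7 and 4.2 give equivalence.

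For part 2, put $\mu_{i,s}=v_i(s)K_i(s,\cdot)$, with $v_i$ from (2). Given bounded $f_i$, define polynomials $P_i(x)=\sum_s\mu_{i,s}(f_i)x^s$ for $i\ge1$, and a linear functional $L$ by $L(x^s)=\mu_{0,s}(f_0)$. Then

$$\mathbf E\prod_if_i(X_i)=L(P_1\cdots P_p).$$

This value is unchanged if each $P_i(x)$ is replaced by $P_i(x+\varepsilon)$ and $L$ by $P\mapsto L(P(x-\varepsilon))$. These replacements correspond to the measures

$$\tilde\mu_{i,s}=\sum_{k\ge s}\binom ks\varepsilon^{k-s}\mu_{i,k}\quad(i\ge1),\qquad\tilde\mu_{0,s}=\sum_{k\le s}\binom sk(-\varepsilon)^{s-k}\mu_{0,k}.$$

For small $\varepsilon>0$ all are positive, by the assumption on likelihood ratios. They remain linearly independent. Normalize them to obtain channels, and let $\tilde h(t)$ be the product of the total masses of $\tilde\mu_{0,|t|},\tilde\mu_{1,t_1},\dots,\tilde\mu_{p,t_p}$. This is a complete model with the same observed law. It is not equivalent to the first, because $\tilde K_1(0,\cdot)$ is a proper mixture of the $K_1(s,\cdot)$. □

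### 4.6. *Additional classical noise.*

Gaussian errors are not regular. A classical component can nevertheless be removed first, by the analytic continuation argument of Gassiat, Le Corff and Lehéricy (2022).

COROLLARY 4.8. *Let two models satisfy the hypotheses of Theorem 2.4, other than equality of the observed laws, with bounded real $X_i$ and $\mathcal F_i=C_b^\infty(\mathbb R)$ for $i\ge1$. Assume, in both models and for $i\ge1$, that no complex $\zeta$ makes $\mathbf E[e^{\mathrm i\zeta X_i}\mid S_i]$ vanish a.s.*

*In each model, add to $X_1,\dots,X_p$ noise variables with arbitrary laws, independent of each other and of the model. If the resulting observed laws agree, the models are equivalent after translations of $X_1,\dots,X_p$.*

PROOF. For bounded $f$, the function $\Phi_f(\xi)=\mathbf E[f(X_0)\exp(\mathrm i\sum_{j\ge1}\xi_jX_j)]$ is entire. Let $\chi_j$ be the characteristic function of $X_j$. The characteristic functions of the noise do not vanish near $0$, and eliminating them gives

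$$\Phi_f(\xi)=\tilde\Phi_f(\xi)\prod_j(\chi_j/\tilde\chi_j)(\xi_j).$$

This holds near $0$, and therefore as an identity of meromorphic functions.

If $\chi_i/\tilde\chi_i$ has a zero $\zeta$, then every $\Phi_f$ vanishes on $\{\xi_i=\zeta\}$. Fourier uniqueness and (N) give $\mathbf E[e^{\mathrm i\zeta X_i}\mid S_i]=0$, which is excluded. Poles are excluded in the same way. By Hadamard's factorization, $\chi_i/\tilde\chi_i=e^{\mathrm id_i\xi}$, where $d_i$ is the difference of the means. After translation, Theorem 2.4 applies. □

## 5. Estimation and computation

For categorical data the proof leads to an eigenproblem. In the setting of Theorem 2.5, let $X_i$ have $m_i+1$ categories, so that $K_i$ is an invertible matrix with rows $K_i(s,\cdot)$. Assume that the observed table $P$ is positive.

For a matrix $L_i$ acting on functions of $X_i$, put

$$(L_i\cdot P)(x)=\mathbf E\Big[(L_i\mathbf 1_{x_i})(X_i)\prod_{j\ne i}\mathbf 1_{x_j}(X_j)\Big],$$

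and consider

$$\sum_x\frac1{P(x)}\Big(\sum_{i=0}^p(L_i\cdot P)(x)\Big)^2=\min\quad\text{subject to}\quad\operatorname{tr}L_i=0,\quad\sum_i\operatorname{tr}L_i^{\mathsf T}L_i=1.\tag{11}$$

For diagonal matrices $L_i=\operatorname{diag}(\phi_i)$, the criterion is $\mathbf E(\sum_i\phi_i(X_i))^2$, as in APC analysis. The off-diagonal entries allow for misclassification.

PROPOSITION 5.1. *If $h$ does not have Rasch form, the smallest eigenvalue of (11) is zero and is simple. The left eigenvectors of the minimizing $L_i$, normalized to sum to one, are the error distributions $K_i(s,\cdot)$.*

*If $P$ is replaced by the relative frequencies of $n$ independent observations, the resulting estimates of the channels and of $h$ are $\sqrt n$-consistent and asymptotically normal, up to a simultaneous reversal of the categories.*

PROOF. The criterion vanishes exactly when $A_i=K_iL_iK_i^{-1}$ $(i\ge1)$ and $A_0=-K_0L_0K_0^{-1}$ satisfy (9). By Lemma 4.7 and the trace condition, this means $A_i=c(D_i-m_i/2)$, where $D_i=\operatorname{diag}(0,\dots,m_i)$. The first two assertions follow.

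The smallest eigenvalue of (11) and all eigenvalues of the $L_i$ are simple. The estimated channels are therefore smooth functions of the table near $P$. So is the estimate of $h$, obtained by inverting the channels on the table of $(X_1,\dots,X_p)$. The delta method applies. □

## 6. Discussion: extensions and open problems

For continuous variables we have proved identification, but no rate of estimation. Regular channels are only polynomially ill-posed, so polynomial rates seem possible under uniform versions of our assumptions. A proof would require a quantitative form of Proposition 4.6.

Errors that are both very smooth and nonclassical, such as Gaussian errors with a variance depending on the true value, are covered only in part. When complete, they may occur in the competitor in Theorem 2.3, in the response in Theorem 2.4, and anywhere in Theorem 2.5. We do not cover them as the true errors of continuous predictors. Nor do we cover a binary response, which is not complete.

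Finally, the shape of the support matters. On a rectangle every smooth positive density is identified from regular measurements, whereas on a triangle the uniform density need not be. It would be useful to know which convex supports share the rigidity of the rectangle.
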